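# How Many Corrections Does It Take? The Round Complexity of Corrective Reinforcement Learning in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective reinforcement learning (RL) improves a status quo "teacher" policy while keeping the Kullback–Leibler (KL) divergence between trajectory distributions below a budget $\delta$. A large change must therefore be spread over several rounds, with each student becoming the next teacher. We determine how many rounds are needed, for tabular policies in a known finite MDP with horizon $H$ and total cost in $[0,1]$.

For Markov policies and the forward KL, we find the exact worst-case number of rounds needed to reach accuracy $\varepsilon$. As $\delta/H$ and $\varepsilon$ tend to zero, it is $(\pi/\sqrt2+o(1))\sqrt{H/\delta}$ plus at most $\log^*(1/\varepsilon)$, and it is attained without ever increasing the cost. In the same regime, making the best possible correction in every round takes $\Theta((H/\delta)\log(1/\varepsilon))$ rounds in the worst case.

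We then study the fastest transition between two given, fully supported policies. With Markov students, its length is NP-hard to approximate within $H^{1/2-\alpha}$, for any fixed $\alpha>0$ and $\delta\le1/2$. With history-dependent students, its length is $(\sqrt2+o(1))G/\sqrt\delta$ as $\delta\to0$, where $G$ is computed by a Bellman-type recursion. This recursion gives, in closed form, the geodesics of the natural policy gradient metric on history-dependent policies.

## 1 Introduction

Corrective RL was proposed by Nazari et al. [1] as a way to change a running system gently. A student minimizes cost subject to a bound on its KL divergence from a teacher. The stated goals are to ease a decision-maker away from a familiar policy, and to move from one RL solution to another after the environment changes.

The analysis in [1] concerns a single correction, but both goals describe a sequence of them. Consider a retailer whose ordering rule is far from optimal and whose staff accept only a small change each quarter. The retailer needs to know how long the whole transition will take, whether performance must drop on the way, and whether the best correction for this quarter is also the best for finishing early.

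These questions also arise in trust region policy optimization (TRPO) [2], whose constraint is the forward KL constraint of [1] divided by the episode length. A lower bound on the number of rounds limits every method that obeys this constraint, however much data and computation it uses.

We work with tabular policies in a known finite-horizon MDP. Our contributions are the following:

*i*) We find the exact worst-case number of forward-KL rounds for Markov students. It is of order $\sqrt{H/\delta}$, up to an iterated logarithm, whatever the numbers of states and actions. We prove a parallel result for the reverse KL.

*ii*) We give tight worst-case bounds, for small $\delta/H$ and $\varepsilon$, on repeatedly solving the problems of [1]. For the forward KL, this myopic approach is at least quadratically slower than the optimal schedule.

*iii*) We show that the fastest Markov transition between two given policies is NP-hard to approximate within $H^{1/2-\alpha}$. For history-dependent students and fully supported endpoints, we solve the problem explicitly in the small-budget limit. For every budget, we solve it up to a constant factor and an additive iterated logarithm.

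## 2 Problem Definition

We consider a finite Markov decision process (MDP) with states $x$, action sets $\mathcal A(x)$, costs $C(x,a)$, transition kernel $P$ and initial distribution $P_0$.

**Assumption 1 (Bounded episodes).** Every trajectory reaches the terminal state within $H$ steps, and its total cost lies in $[0,1]$.

In particular, the MDP is acyclic. A policy is *Markov* if its action distribution depends only on the current state, and *history-dependent* in general. It is *positive* if every action always has positive probability.

We write $\mathbb P_\mu$ for the trajectory law of a policy $\mu$ and $V(\mu)$ for its expected cost, and we identify policies with the same law. The teacher $\pi_T$, the target student $\pi_S$ and an optimal policy $\pi_*$ are Markov. A policy $\mu$ is *$\varepsilon$-optimal* if $V(\mu)\le V(\pi_*)+\varepsilon$.

The symbol $\pi$ without a subscript is the circle constant. We write $\log^*y$ for the least $i$ with $e_i\ge y$, where $e_0=1$ and $e_{i+1}=\exp(e_i)$.

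The *occupancy measure* $q_\mu(x,a)$ is the probability that $\mu$ visits $x$ and plays $a$, and $q_\mu(x)=\sum_aq_\mu(x,a)$. Occupancy measures form a convex set on which $V$ is linear. Each $q$ in this set is realized by the Markov policy $q(x,a)/q(x)$ [3].

### 2.1 Distance Measure

We use the trajectory divergence $D_{KL}(\mu\|\nu)=D_{KL}(\mathbb P_\mu\|\mathbb P_\nu)$. For Markov policies,
$$D_{KL}(\mu\|\nu)=\sum_{x,a}q_\mu(x,a)\log\frac{\mu(a|x)}{\nu(a|x)}.\tag{1}$$
By joint convexity of relative entropy, this is convex in $q_\mu$. We write $\mathrm{kl}(u\|v)$ for the divergence between Bernoulli laws.

We also use the Hellinger distance $h(\mathbb P,\mathbb Q)=\|\sqrt{\mathbb P}-\sqrt{\mathbb Q}\|_2$ and the angle $A(\mathbb P,\mathbb Q)$ between the unit vectors $\sqrt{\mathbb P}$ and $\sqrt{\mathbb Q}$. Both are metrics, and $h^2$ is jointly convex. Jensen's inequality gives the last step in
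$$h^2\le A^2\le-2\log\cos A\le D_{KL}.\tag{2}$$

The *length* of a piecewise smooth path $(\mu_t)$ of positive policies is $\int\|\frac{d}{dt}\sqrt{\mathbb P_{\mu_t}}\|_2\,dt$. This is half its length in the Fisher metric that defines the natural policy gradient [4, 5].

### 2.2 Optimization Problems

A *schedule* with $N$ rounds is a sequence of policies $\pi_0=\pi_T,\pi_1,\dots,\pi_N$ that satisfies one of the following constraints for all $k$:
$$\text{forward: }\ D_{KL}(\pi_k\|\pi_{k+1})\le\delta,\qquad\qquad\text{reverse: }\ D_{KL}(\pi_{k+1}\|\pi_k)\le\delta.$$
It is *improving* if $V(\pi_k)$ is nonincreasing.

A schedule is *myopic* if each $\pi_{k+1}$ minimizes $V$ over the Markov policies that satisfy the constraint. A myopic schedule thus solves problem (OPT-F) or (OPT-R) of [1] to global optimality in every round.

Our objective is to minimize $N$, subject to ending either at an $\varepsilon$-optimal policy or at a given target $\pi_S$.

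## 3 Occupancy Schedule Algorithm

Our schedule is driven by a single coin. Put $\Delta=\delta/H$ and define
$$u_0=0,\qquad u_{k+1}=\max\{u:\mathrm{kl}(u_k\|u)\le\Delta\},\qquad n(\Delta,\varepsilon)=\min\{k:u_k\ge1-\varepsilon\}.$$

> **Algorithm 1 (Occupancy schedule).** Let $\mu_t$ be the Markov policy with occupancy measure $(1-t)q_{\pi_T}+tq_{\pi_S}$.
>
> *Forward:* deploy $\mu_t$ for $t=u_1,u_2,\dots$
>
> *Reverse:* with $K=D_{KL}(\pi_S\|\pi_T)$ and $n=n(\Delta,\delta/K)$, deploy $\mu_t$ for $t=1-u_n,\ 1-u_{n-1},\dots,1-u_0$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) For every teacher, the forward schedule of Algorithm 1 with $\pi_S=\pi_*$ is improving and is $\varepsilon$-optimal after $n(\Delta,\varepsilon)$ rounds. For every $H$, there is a two-action instance on which no Markov forward schedule becomes $\varepsilon$-optimal sooner.*

*(ii) If $0<K<\infty$, the reverse schedule reaches $\pi_S$ in $1+n(\Delta,\delta/K)$ rounds, and it is improving if $V(\pi_S)\le V(\pi_T)$. For every $H$ and $K$, there is an instance with $\pi_S=\pi_*$ on which every Markov reverse schedule needs $n(\Delta,e^{-K/H})$ rounds.*

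*(iii) For $\Delta\le1$ we have $n(\Delta,\varepsilon)\le\pi/\sqrt\Delta+\log^*(1/\varepsilon)$. As $\Delta,\varepsilon\to0$,*
$$\frac{\pi-o(1)}{\sqrt{2\Delta}}\ \le\ n(\Delta,\varepsilon)\ \le\ \frac{\pi+o(1)}{\sqrt{2\Delta}}+\log^*(1/\varepsilon).$$

*Proof (sketch).* The divergence from $\mu_t$ to $\mu_{t'}$ is at most $H\,\mathrm{kl}(t\|t')$, and $H$ independent binary decisions attain this bound. Appendix A has the full proof.

The two bounds in (ii) differ by at most one round when $e^{-K/H}\le\delta/K$. Since Algorithm 1 moves along a segment of occupancy measures, it also preserves every expected-cost constraint that both endpoints satisfy.

The next theorem shows what is lost by planning one round at a time.

**Theorem 2.** *Under Assumption 1, let $g_N=V(\pi_N)-V(\pi_*)$ along a myopic schedule. There are absolute constants $c_1,c_2>0$ for which the following hold.*

*(i) In the forward case, $g_N\le e^{-N\delta/H}$. If $\Delta,\varepsilon\le c_1$, there is an instance on which the myopic schedule needs $\Omega\big((H/\delta)\log(1/\varepsilon)\big)$ rounds to become $\varepsilon$-optimal.*

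*(ii) In the reverse case, $g_N\le(1+N\delta/K)^{-N}$ whenever $D_{KL}(\pi_*\|\pi_T)\le K$. If $\Delta,\varepsilon\le c_1$ and $K\ge c_2H\log(1/\varepsilon)$, the worst-case number of rounds over such instances is $\Theta\big(\sqrt{(K/\delta)\log(1/\varepsilon)}\big)$.*

*Proof (sketch).* In the hard instances, better actions have staggered small probabilities under the teacher. The myopic student spends its budget on the few that are currently cheap to promote, and so adopts them one after another. Appendix B has the full proof.

In the reverse case, the myopic schedule thus pays $\sqrt K$ where Algorithm 1 pays $\log^*K$. The hard teachers use very small action probabilities. For the reverse case this is necessary: when $K=O(H)$, the myopic schedule reaches any fixed accuracy in $O(1+\sqrt{H/\delta})$ rounds.

In the instance for (i), actions do not affect transitions, so the surrogate objective of TRPO is exact. That lower bound therefore also applies to TRPO with exactly solved subproblems.

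## 4 Instance-Optimal Schedules

A particular instance may allow a much faster transition than the worst case. Fix either direction of the constraint. Let $N_{\rm Mar}$ and $N_{\rm hist}$ be the least numbers of rounds from $\pi_T$ to $\pi_S$ with Markov and history-dependent students, respectively. In this section schedules need not be improving.

**Theorem 3.** *Fix $\delta\in(0,1/2]$, $\alpha\in(0,1/2)$ and either direction. It is NP-hard to approximate $N_{\rm Mar}$ within a factor $H^{1/2-\alpha}$. This holds even with at most four actions per state and with all probabilities of $\pi_T$ and $\pi_S$ at least $1/(4H^3)$.*

*Proof (sketch).* A small KL step can move the expected cost quickly only if the cost has large variance. We build MDPs in which a Markov policy can have large variance only if a given hypergraph is two-colorable. Appendix C has the full proof.

The exponent $1/2$ is the right one. A reverse schedule read backwards is a forward schedule, so Theorem 1(ii) connects positive policies in either direction. For fixed $\delta$ it uses $O(\sqrt H)$ rounds, apart from the iterated logarithm.

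The picture changes when students have memory. Set $G(x)=0$ at the terminal state and compute, by backward induction,
$$G(x,a)^2=\sum_{x'}P(x'|x,a)\,G(x')^2,\qquad \cos G(x)=\sum_a\sqrt{\pi_T(a|x)\,\pi_S(a|x)}\,\cos G(x,a).\tag{3}$$
All values lie in $[0,\pi/2]$. Let $G=\big(\sum_xP_0(x)G(x)^2\big)^{1/2}$.

> **Algorithm 2 (Geodesic student $\nu_t$).** The student remembers one number $s$, initially equal to $t\in[0,1]$. At state $x$ it forms the complex numbers
> $$z_a=\frac{\sin((1-s)G(x))\sqrt{\pi_T(a|x)}+\sin(sG(x))\sqrt{\pi_S(a|x)}\;e^{\mathrm iG(x,a)}}{\sin G(x)}.$$
> It plays $a$ with probability $|z_a|^2$ and then sets $s\leftarrow\arg(z_a)/G(x,a)$. If $G(x)=0$, it uses $z_a=\sqrt{\pi_T(a|x)}$. If $G(x,a)=0$, it leaves $s$ unchanged.

**Theorem 4.** *Under Assumption 1, suppose all action probabilities of $\pi_T$ and $\pi_S$ are at least $p>0$.*

*(i) The path $(\nu_t)$ runs from $\pi_T$ to $\pi_S$ at constant speed $G$. No path of positive history-dependent policies between them is shorter.*

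*(ii) With $A=A(\mathbb P_{\pi_T},\mathbb P_{\pi_S})$, we have $A\le G\le\frac{\pi}{2\sqrt2}A$.*

*(iii) In both directions, $\sqrt\delta\,N_{\rm hist}\to\sqrt2\,G$ as $\delta\to0$. Equally spaced points of $(\nu_t)$ attain this limit.*

*(iv) In both directions and for every $\delta>0$,*
$$0.9\,\frac G{\sqrt\delta}\ \le\ N_{\rm hist}\ \le\ 2.5\,\frac G{\sqrt\delta}+2\log^*\!\Big(H\log\frac1p\Big)+3.$$

*Proof (sketch).* A random transition combines the continuation spaces as a Euclidean product. An action choice combines them as a spherical join. These two operations give the two equations in (3). Appendix D has the full proof.

Part (ii) says that the student's inability to alter the transition probabilities lengthens the shortest path by less than 12%, at any horizon. When the state records the whole history, every policy is Markov, and Theorem 4 also describes $N_{\rm Mar}$.

## 5 Related Work

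The one-round problems are due to Nazari et al. [1], who study local convergence of a primal–dual method for them. Small policy updates go back to conservative policy iteration [6] and TRPO [2]. Rates for related mirror descent methods appear in [7, 8]. Those results analyze particular update rules under step-size conditions, whereas Theorems 1, 3 and 4 optimize over all schedules with a fixed KL radius.

Mixing occupancy measures is classical [3]. The Bregman and Riemannian structure of (1) is developed in [9, 10], and Lascu et al. [11] use the statewise Fisher–Rao geometry to design updates. The join formula behind (3) is standard in metric geometry [12, Chapter I.5]. We are not aware of an earlier formula for policy geodesics under stochastic transitions. Hardness of other variance problems in MDPs is shown in [13].

The link between Fisher length and the number of small steps comes from finite-time thermodynamics [14]. Grosse et al. [15] compare geometric and moment-averaged annealing paths, which are the analogues of our reverse myopic and occupancy schedules. The upper bound in Theorem 2(ii) follows the square-root convexity argument for cooling schedules in [16]. Closest in spirit to Theorem 2, Sharon and Kuhnle [17] compare natural gradient paths with Fisher–Rao geodesics in dually flat models.

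## 6 Concluding Remarks

In a finite-horizon MDP, any teacher can be corrected to near-optimality in about $\sqrt{H/\delta}$ forward rounds with no loss of performance along the way. Repeating the best single correction can take far longer. Finding the fastest transition between two given positive policies is intractable for Markov students, but for students with memory its small-budget limit needs only one backward pass.

Our results count rounds in a known model. Sample complexity, restricted policy classes, and instance-optimal schedules that must also be improving remain open.

## Appendix A. Analysis of the Occupancy Schedule

**Lemma 1.** *For $t\in[0,1]$ and $t'\in(0,1)$, we have $D_{KL}(\mu_t\|\mu_{t'})\le H\,\mathrm{kl}(t\|t')$.*

*Proof.* The function $\phi(y,z)=y\log(y/z)-y+z$ is nonnegative, convex and positively homogeneous, hence subadditive. Write $q_t$ for the occupancy measure of $\mu_t$. By (1),
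$$D_{KL}(\mu_t\|\mu_{t'})=\sum_{x,a}\phi\big(q_t(x,a),q_{t'}(x,a)\big)-\sum_x\phi\big(q_t(x),q_{t'}(x)\big).$$
Drop the second sum. Each term of the first is at most $q_0(x,a)\phi(1-t,1-t')+q_1(x,a)\phi(t,t')$. The claim follows because $q_0$ and $q_1$ have total mass at most $H$, and $\phi(1-t,1-t')+\phi(t,t')=\mathrm{kl}(t\|t')$. ∎

**Lemma 2.** *If $y_0=0$ and $\mathrm{kl}(y_k\|y_{k+1})\le\Delta$ for all $k$, then $y_k\le u_k$ for all $k$.*

*Proof.* Suppose $y_k\le u_k$. If $y_{k+1}\le u_k$, then $y_{k+1}\le u_{k+1}$. Otherwise $\mathrm{kl}(u_k\|y_{k+1})\le\mathrm{kl}(y_k\|y_{k+1})\le\Delta$, which gives the same conclusion. ∎

### A.1 Proof of Theorem 1(i) and (ii)

**Upper bounds.** Lemma 1 makes every forward round feasible. Since $\mathrm{kl}(1-u\|1-v)=\mathrm{kl}(u\|v)$, it also covers every reverse round after the first. In the first reverse round $t\le\delta/K$, and convexity of (1) gives $D_{KL}(\mu_t\|\pi_T)\le tK\le\delta$. The claims about cost follow from $V(\mu_t)=(1-t)V(\pi_T)+tV(\pi_S)$.

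**Lower bounds.** Take a chain of $H$ states. Each has two actions that both lead to the next state, with costs $0$ and $1/H$. For a Markov policy $\mu$, let $y(\mu)$ be the average probability of the free action, so that $V(\mu)=1-y(\mu)$. Joint convexity gives
$$D_{KL}(\mu\|\nu)\ge H\,\mathrm{kl}\big(y(\mu)\|y(\nu)\big).$$
For (i), let the teacher never play the free action, and apply Lemma 2 to $y(\pi_k)$. For (ii), let it play the free action with probability $e^{-K/H}$ in every state, and apply Lemma 2 to $1-y(\pi_{N-k})$. ∎

### A.2 Proof of Theorem 1(iii)

Differentiating in the second argument gives
$$\mathrm{kl}(\sin^2\theta\,\|\sin^2\theta')=\int_\theta^{\theta'}4\sin(\varphi-\theta)\,\frac{\sin(\varphi+\theta)}{\sin2\varphi}\,d\varphi .$$
Hence, if $\theta,\theta'\in[\alpha,\pi/2-\alpha]$ and $d=|\theta-\theta'|$,
$$\mathrm{kl}(\sin^2\theta\,\|\sin^2\theta')=4(1-\cos d)(1+\vartheta),\qquad|\vartheta|\le d/\sin2\alpha.\tag{4}$$
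In particular, for $s\le1/2$, a step of size at most $s$ inside $[s,\pi/2-s]$ costs at most $4s^2$. By Lemma 2, any feasible sequence gives an upper bound on $n(\Delta,\varepsilon)$.

Let $r=\lceil\pi/\sqrt\Delta\rceil$ and $s=\pi/(2r)$, and use the points $\sin^2(ks)$ for $k=0,\dots,r-1$. The first step costs $-2\log\cos s\le4s^2$, so every step costs at most $4s^2\le\Delta$. The remaining distance to $1$ is then $v=\sin^2s\le\Delta$.

For $v'<v$ we have $\mathrm{kl}(v\|v')\le v\log(v/v')$, so the step to $v'=ve^{-\Delta/v}$ is feasible. It gives $\Delta/v'\ge\exp(\Delta/v)$. After $\log^*(1/\varepsilon)$ such steps, $v\le\varepsilon$. This proves the first bound.

For the sharp constant, fix $\alpha>0$. By (4), the largest feasible step inside $[\alpha,\pi/2-\alpha]$ is $(1+o(1))\sqrt{\Delta/2}$. Using these steps there, and the preceding construction elsewhere, gives
$$n(\Delta,\varepsilon)\le\frac{\pi+O(\alpha)+o(1)}{\sqrt{2\Delta}}+\log^*(1/\varepsilon).$$
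Conversely, if $\varepsilon\le\sin^2\alpha$, the sequence must cross this interval. The two steps over its endpoints have size at most $\sqrt\Delta$ by (2). Therefore $n(\Delta,\varepsilon)\ge(\pi-4\alpha-o(1))/\sqrt{2\Delta}$. Now let $\alpha\to0$. ∎

## Appendix B. Convergence Analysis of Myopic Schedules

### B.1 Upper Bounds in Theorem 2

**Forward.** Apply Lemma 1 with teacher $\pi_k$, target $\pi_*$, $t=0$ and $t'=1-e^{-\Delta}$. The policy $\mu_{t'}$ is feasible, so $g_{k+1}\le e^{-\Delta}g_k$.

**Reverse.** Let $K_k=D_{KL}(\pi_*\|\pi_k)$, and suppose it is finite. The round is a convex program over the occupancy measures with finite divergence from $\pi_k$. The point $\pi_k$ is strictly feasible, so there is a Lagrange multiplier $\lambda\ge0$. If $\lambda=0$, then $g_{k+1}=0$ and we are done.

Otherwise the constraint is tight, and $\pi_{k+1}$ minimizes $bV+D_{KL}(\cdot\|\pi_k)$ with $b=1/\lambda$. Set $W=0$ at the terminal state and define
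$$Q=bC+PW,\qquad W(x)=-\log\sum_a\pi_k(a|x)e^{-Q(x,a)},\qquad\nu(a|x)=\pi_k(a|x)e^{W(x)-Q(x,a)}.$$
Telescoping along a trajectory gives $bV(\mu)+D_{KL}(\mu\|\pi_k)=\mathbb E\,W(x_0)+D_{KL}(\mu\|\nu)$ for every $\mu$. Hence $\pi_{k+1}=\nu$, and
$$bV(\mu)+D_{KL}(\mu\|\pi_k)=bV(\pi_{k+1})+\delta+D_{KL}(\mu\|\pi_{k+1}).$$

Taking $\mu=\pi_*$ gives $K_k-K_{k+1}=bg_{k+1}+\delta$. Taking $\mu=\pi_k$ gives $b(g_k-g_{k+1})\ge\delta$. With $y_k=(K_k-K_{k+1})/\delta$, we obtain
$$g_k\ge(1+1/y_k)\,g_{k+1},\qquad\sum_{k<N}y_k\le K/\delta.$$
The function $\log(1+1/y)$ is convex and decreasing, so $g_N\le(1+N\delta/K)^{-N}$. Thus $O\big(\sqrt{(K/\delta)\log(1/\varepsilon)}+\log(1/\varepsilon)\big)$ rounds suffice, and in the stated range the first term dominates. ∎

### B.2 Lower Bound for the Forward KL

Set
$$m=\lfloor2^{-14}/\Delta\rfloor,\qquad\gamma=2^{-26},\qquad N=m\lceil\log(1/\varepsilon)\rceil,\qquad v_a=e^{-a/m}.$$
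Take $\Delta$ small enough that $\gamma m\ge3$. Note that $2^{-15}<m\Delta\le2^{-14}$.

The MDP has $H$ layers. In each, a state $j\in\{1,\dots,m\}$ is drawn uniformly and independently of the past. Its actions are the integers $a\in[1,N+m]$ with $a\equiv j\pmod m$, and action $a$ costs $v_a/H$.

We construct positive policies $w_0,\dots,w_N$ that are the same in every layer, and take $w_0$ as the teacher. Here $w_k(a)$ is the probability of $a$ in its own state. Let $\bar v_{k,j}$ be the mean of $v_a$ in state $j$ under $w_k$, and let $d_k=D_{KL}(w_{k-1}\|w_k)/H$. Suppose that, for some $\eta_k>0$,
$$w_{k-1}(a)=w_k(a)\Big(1+\eta_k\,\frac{v_a-\bar v_{k,j}}{v_k}\Big)\ \text{ for all }a,\qquad d_k=\Delta.\tag{5}$$
These are the optimality conditions of the forward round, whose Lagrangian is strictly convex in this MDP. So $w_k$ is then the unique myopic successor of $w_{k-1}$. We obtain (5) from a fixed point.

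**The fixed-point map.** For $1\le a\le N$, let $r_a(k)=\log\big(w_k(a+m)/w_k(a)\big)$. Given $(y,\eta)\in[0,N]^N\times[5\gamma,1/8]^N$, define $w_N$ by $r_a(N)=y_a$. Define $w_{N-1},\dots,w_0$ by the first equation of (5), with $\bar v_{k,j}$ replaced by $\min(\bar v_{k,j},4v_k)$ and each state renormalized. Then
$$r_a(k)-r_a(k-1)=\log\frac{B+\eta_kv_a/v_k}{B+\eta_kv_a/(ev_k)}\qquad\text{for some }B\in[1/2,1].$$
This increment lies in $(0,1)$. If $k\ge a-m$, then $v_a/v_k\ge1/e$, and the increment is at least $\log\frac{1+\eta_k/e}{1+\eta_k/e^2}\ge\eta_k/5\ge\gamma$.

Map $y_a$ to $r_a(N)-r_a(a)$, and map $\eta_k$ to the projection of $\eta_k+\Delta-d_k$ onto $[5\gamma,1/8]$. This is a continuous self-map of the box, so it has a fixed point by Brouwer's theorem. At the fixed point, $r_a(a)=0$ for all $a$.

**Shape of the policies.** Fix $k\in[1,N]$ and a state $j$, and let $a$ be its action in $(k,k+m]$. The increment bounds and $\gamma m\ge3$ give, for $i\ge1$ and whenever the actions exist,
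$$\frac{w_k(a+im)}{w_k(a)}\le e^{-\gamma(a-k)-3(i-1)},\qquad\frac{w_k(a-im)}{w_k(a)}\le e^{-\gamma(k+m-a)-3(i-1)}.$$
Also $v_{a-im}\le e^iv_k$. Summing the geometric series yields
$$w_k(a)\ge\frac14,\qquad\bar v_{k,j}<4v_k,\qquad\frac{\mathrm{Var}_{k,j}(v)}{v_k^2}\le12\big(e^{-\gamma(a-k)}+e^{-\gamma(k+m-a)}\big).$$
The truncation is therefore inactive, and the first equation of (5) holds.

**The budget is met exactly.** Bounding KL by $\chi^2$ and averaging the variance bound over states gives $d_k\le48\eta_k^2/(\gamma m)$. If $\eta_k=5\gamma$, this is less than $2^{-15}/m<\Delta$.

In the state containing action $k$, we have $w_k(k)=w_k(k+m)\ge1/4$. The multipliers of these two actions in (5) differ by $\eta_k(1-1/e)$. Hence $\|w_{k-1}-w_k\|_1\ge\eta_k/8$ in that state, and Pinsker's inequality gives $d_k\ge\eta_k^2/(128m)$. If $\eta_k=1/8$, this is $2^{-13}/m>\Delta$.

Neither endpoint of $[5\gamma,1/8]$ is thus fixed by the map. So $\eta_k$ is interior and $d_k=\Delta$, which proves (5).

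Finally, $V(w_k)\ge v_{k+m}/4=e^{-k/m}/(4e)$ for $k\ge1$, while $V(\pi_*)\le v_N\le\varepsilon$. The schedule is improving, so it is not $\varepsilon$-optimal before round $m\log\frac1{8e\varepsilon}$. ∎

### B.3 Lower Bound for the Reverse KL

Here $c$ denotes positive absolute constants. For an integer $m\ge1$, let $n=m\lceil\log(1/\varepsilon)\rceil$. Take a chain of $H$ states with actions $a=0,\dots,n$, all leading to the next state, at cost $v_a/H$ with $v_a=e^{-a/m}$. The teacher plays $a$ with probability proportional to $e^{-ma}$.

Then $D_{KL}(\pi_*\|\pi_T)=H(mn+O(1))$. Choose the largest $m$ for which this is at most $K$, so that $K=\Theta(Hm^2\log(1/\varepsilon))$.

By B.1, every myopic iterate plays $p_\beta(a)\propto e^{-ma-\beta v_a}$, with $\beta\in[0,\infty]$ increasing over the rounds. Write $\beta=m^2e^{\theta/m}$. Then
$$p_\beta(a)\propto e^{-\psi(a-\theta)},\qquad\psi(y)=m^2\big(e^{-y/m}-1+y/m\big).$$
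For $|y|\le1$ we have $y^2/(2e)\le\psi(y)\le ey^2/2$. By convexity, $\psi(y)\ge|y|/(2e)$ for $|y|\ge1$. So for $\theta\in[0,n]$, two consecutive actions enclosing $\theta$ each have probability at least $c$. Consequently
$$\mathbb E_{p_\beta}v\ge c\,e^{-\theta/m},\qquad\mathrm{Var}_{p_\beta}(v)\ge c\,e^{-2\theta/m}/m^2.$$

In an exponential family, $D_{KL}(p_{\beta'}\|p_\beta)=\int_\beta^{\beta'}(s-\beta)\mathrm{Var}_{p_s}(v)\,ds$. Also $d\beta/d\theta=me^{\theta/m}$. A round in which $\theta$ sweeps a subinterval of $[0,n]$ of length $d\le1$ therefore spends at least $cHd^2$. For small $\Delta$, each round sweeps at most $O(\sqrt\Delta)$ of $[0,n]$.

Since $V(\pi_*)\le\varepsilon$, an $\varepsilon$-optimal iterate has $\theta\ge m\log(c/\varepsilon)\ge n/3$ for small $\varepsilon$. This takes $\Omega(n/\sqrt\Delta)=\Omega\big(\sqrt{(K/\delta)\log(1/\varepsilon)}\big)$ rounds. ∎

## Appendix C. Proof of Theorem 3

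We reduce from Set Splitting, which is NP-complete [18]. Given a hypergraph with $m$ edges of size at most three, it asks for a red–blue vertex coloring in which every edge contains both colors.

### C.1 Construction

The MDP has $L$ consecutive blocks. Each block has four *lane* states $1,2,3,4$, and an *edge* state $(i,e)$ for each $i\in\{2,3\}$ and edge $e$. It also has *junctions*: one for each vertex, and three more named $13$, $14$ and $24$. Lane states have one action, with the following transitions.

- Lane 1 moves to junction $13$ or $14$ with equal probability.
- Lane 4 moves to junction $14$ or $24$ with equal probability.
- Lane 2 moves to junction $24$ with probability $1/2$, and otherwise to $(2,e)$ for a uniform edge $e$.
- Lane 3 moves to junction $13$ with probability $1/2$, and otherwise to $(3,e)$ for a uniform edge $e$.

At $(i,e)$ the agent picks a vertex of $e$ and moves to its junction. At the initial state, and at each junction, it picks the lane of the next block. Junctions of the last block lead to the terminal state. Each visit to lane 1 or 2 costs $1/L$. Thus $H=3L+1$.

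Let $\sigma_i$ always pick lane $i$ and pick vertices uniformly. The *noisy version* of a policy plays a uniform action with probability $\xi=H^{-3}$ at each step. The teacher and target are the noisy versions of $\sigma_1$ and $\sigma_4$. Their costs differ by at least $1-2H\xi\ge1/2$.

### C.2 Colorable Instances

Let lane 2 pick a fixed red vertex in each edge, and lane 3 a fixed blue one. For $i=1,2,3$, lanes $i$ and $i+1$ then reach disjoint sets of junctions.

Define $\sigma_{i,t}$ to start in lane $i+1$ with probability $t$, and in lane $i$ otherwise. It picks lane $i+1$ at the junctions reached by that lane, and lane $i$ at all other junctions. Under $\sigma_{i,t}$, an episode never changes lane.

Our schedule consists of the noisy versions of
$$\sigma_1,\quad(\sigma_{1,t_k})_{k=0}^r,\quad(\sigma_{2,t_k})_{k=0}^r,\quad(\sigma_{3,t_k})_{k=0}^r,\quad\sigma_4,\qquad t_k=\sin^2\frac{\pi k}{2r}.$$

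Where two groups meet, the noiseless policies agree on every state they reach. Other states are visited only after noise occurs, which has probability at most $H\xi$. Each visit contributes at most $\log(4/\xi)$ to (1). Such a round costs at most $H^2\xi\log(4/\xi)$ in either direction, which is below $\delta$ for large $H$.

Within a group, only the first action changes. By data processing and (4), an interior step costs at most $4(\pi/2r)^2$. By convexity, the first and last steps cost at most $t_1\log(4/\xi)$. Hence some $r=O(\sqrt{\log H/\delta})$ suffices, and
$$N_{\rm Mar}=O\big(\sqrt{(\log H)/\delta}\big).\tag{6}$$

### C.3 Non-Colorable Instances

**Lemma 3.** *If no valid coloring exists, the total cost has standard deviation at most $12m/\sqrt L$ under every Markov policy.*

*Proof.* Let $X_\ell$ and $S_\ell$ be the lane and junction visited in block $\ell$. Let $Y_\ell=\mathbf 1\{X_\ell\le2\}$ and $\kappa=1/(6m)$.

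Fix a block. For each of lanes 2 and 3, select the likeliest vertex at every edge state. Each of the two resulting vertex sets meets every edge. They must intersect, since otherwise they would give a valid coloring. Together with the three named junctions, this shows that every pair of lanes $i\le2<j$ has a junction that both reach with probability at least $\kappa$.

Write $p_i=\Pr(X_\ell=i)$. For any function $f$ on lanes,
$$\begin{aligned}\mathbb E\,\mathrm{Var}(f(X_\ell)\mid S_\ell)&=\sum_s\sum_{i<j}\frac{p_ip_j\Pr(s|i)\Pr(s|j)}{\Pr(s)}(f_i-f_j)^2\\&\ge\kappa^2\sum_{i\le2<j}p_ip_j(f_i-f_j)^2\ \ge\ \kappa^2\,\mathrm{Cov}(f(X_\ell),Y_\ell)^2.\end{aligned}\tag{7}$$
The last step is Cauchy–Schwarz, since the covariance equals $\sum_{i\le2<j}p_ip_j(f_i-f_j)$.

Let $T_\ell=Y_1+\dots+Y_\ell$, $b_\ell=\mathrm{Cov}(T_\ell,Y_\ell)$ and $R_\ell=\mathbb E\,\mathrm{Var}(T_\ell\mid S_\ell)$, with $R_0=0$. Given $X_\ell$, the variables $T_\ell$ and $S_\ell$ are independent. Applying (7) to $f(X_\ell)=\mathbb E[T_\ell\mid X_\ell]$ gives
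$$R_\ell\ge\mathbb E\,\mathrm{Var}(T_\ell\mid X_\ell)+\kappa^2b_\ell^2.$$
By the Markov property again,
$$\mathbb E\,\mathrm{Var}(T_\ell\mid X_\ell)=\mathbb E\,\mathrm{Var}(T_{\ell-1}\mid X_\ell)\ge\mathbb E\,\mathrm{Var}(T_{\ell-1}\mid X_\ell,S_{\ell-1})=R_{\ell-1}.$$
Hence $\mathrm{Var}\,T_L\ge R_L\ge\kappa^2\sum_\ell b_\ell^2$. On the other hand,
$$\mathrm{Var}\,T_L\le2\sum_\ell b_\ell\le2\Big(L\sum_\ell b_\ell^2\Big)^{1/2}\le\frac2\kappa\sqrt{L\,\mathrm{Var}\,T_L}.$$
So $\mathrm{Var}\,T_L\le4L/\kappa^2$, and the total cost is $J=T_L/L$. ∎

Let $\mathbb P,\mathbb Q$ be consecutive laws in a Markov schedule. Suppose their mean costs differ by $g$ and have midpoint $\bar J$, and put $\varsigma=12m/\sqrt L$. By Cauchy–Schwarz and (2),
$$g^2=\Big(\sum_\tau(\mathbb P-\mathbb Q)(J-\bar J)\Big)^2\le h(\mathbb P,\mathbb Q)^2\sum_\tau2(\mathbb P+\mathbb Q)(J-\bar J)^2\le\delta\,(4\varsigma^2+g^2).$$
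Since $\delta\le1/2$, each round changes the cost by at most $\varsigma\sqrt{8\delta}$. Therefore
$$N_{\rm Mar}\ge\frac{\sqrt{L/\delta}}{68\,m}.\tag{8}$$

Take $L=m^{\lceil2/\alpha\rceil}$. The construction has polynomial size, and for large $m$ the ratio of (8) to (6) exceeds $H^{1/2-\alpha}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Geodesics

Consider a path of positive policies and a history ending in $x$. Let $v_x(t)$ be the speed of the square root of the continuation law from this history, and let $r_a(t)$ be the square root of the probability of $a$.

That square-root vector is the direct sum, over $(a,x')$, of $r_a\sqrt{P(x'|x,a)}$ times the unit vector for the extended history. A unit vector is orthogonal to its derivative, so
$$v_x^2=\sum_a\big(\dot r_a^2+r_a^2w_a^2\big),\qquad w_a^2=\sum_{x'}P(x'|x,a)\,v_{x'}^2,\tag{9}$$
where $v_{x'}$ refers to the extended history. We argue by backward induction.

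**No path is shorter.** Suppose $\int v_{x'}\ge G(x')$ for all successors. Minkowski's inequality gives $\int w_a\ge G(x,a)$. Put
$$\varphi_a(t)=\min\Big(G(x,a),\int_0^tw_a\Big),\qquad z_a=r_ae^{\mathrm i\varphi_a}.$$
By (9), $z$ is a curve on the unit sphere of $\mathbb C^{\mathcal A(x)}$ with speed at most $v_x$. By (3), the real inner product of its endpoints is $\cos G(x)$. Hence $\int v_x\ge G(x)$.

**Algorithm 2 attains the bound.** As a function of $s$, the vector $z$ in Algorithm 2 traces the great circle between these endpoints at speed $G(x)$. Each $z_a$ is a nontrivial nonnegative combination of two nonzero numbers at angle $G(x,a)\le\pi/2$. So $z_a\neq0$, and $\varphi_a=\arg z_a$ is smooth, stays in $[0,G(x,a)]$, and runs from $0$ to $G(x,a)$.

By induction, the continuation at $x'$ has speed $G(x')$ in its own parameter, which is $\varphi_a/G(x,a)$. Thus $w_a=|\dot\varphi_a|$, and both sides vanish if $G(x,a)=0$. Now (9) gives $v_x=\|\dot z\|=G(x)$.

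The initial distribution is handled like a transition. This proves (i).

### D.2 Comparison with the Angle

Every path lies on the unit sphere, so $A\le G$.

For the other inequality, the function $F(y)=\arccos^2(1-y)$ is convex on $[0,1]$, because its inverse $1-\cos\sqrt{\cdot}$ is increasing and concave. Let $\omega_a=\sqrt{\pi_T(a|x)\pi_S(a|x)}$ and $\omega_0=1-\sum_a\omega_a\ge0$. By (3),
$$1-\cos G(x)=\omega_0\cdot1+\sum_a\omega_a\big(1-\cos G(x,a)\big).$$
Jensen's inequality then gives
$$G(x)^2\le\frac{\pi^2}4\,\omega_0+\sum_a\omega_a\sum_{x'}P(x'|x,a)G(x')^2.$$

Let $A(x)$ be the angle between the two continuation laws from $x$. Then $1-\cos A(x)$ satisfies this linear recursion with equality, with $\omega_0$ in place of $\frac{\pi^2}4\omega_0$. Hence $G^2\le\frac{\pi^2}4(1-\cos A)\le\frac{\pi^2}8A^2$, which proves (ii).

### D.3 The Small-Budget Limit

Any mixture of trajectory laws is the law of a history-dependent policy: draw the component at the start, and condition each action on the history.

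Consider laws that are bounded below by a fixed positive constant on all feasible trajectories. As two such laws approach each other, their KL divergence in either direction is $(\frac12+o(1))\chi^2$. The squared length of the straight segment between them is $(\frac14+o(1))\chi^2$. Both estimates are uniform.

The path $(\nu_t)$ is smooth and positive, so points at parameter distance $1/n$ have divergence $(2+o(1))G^2/n^2$. This gives $\limsup\sqrt\delta\,N_{\rm hist}\le\sqrt2G$.

Conversely, take any schedule with $N$ rounds and fix $\alpha>0$. Replace each law $\mathbb P_k$ by $(1-\alpha)\mathbb P_k+\alpha\mathbb U$, where $\mathbb U$ is the law of the uniform policy. By convexity, divergences do not increase, and the new laws are bounded below. The polygon through them has length at most $(1+o(1))N\sqrt{\delta/2}$.

Its ends can be joined to $\pi_T$ and $\pi_S$ by segments whose lengths vanish as $\alpha\to0$. By (i), the total length is at least $G$. Letting $\delta\to0$ and then $\alpha\to0$ proves (iii).

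### D.4 Arbitrary Budgets

By (2), the triangle inequality and (ii), $N_{\rm hist}\sqrt\delta\ge A\ge0.9\,G$.

For the upper bound, assume $G>0$. We use the following inequality from [19]:
$$D_{KL}(\mathbb P\|\mathbb Q)\le\Big(2+\log\max_\tau\frac{\mathbb P(\tau)}{\mathbb Q(\tau)}\Big)\,h(\mathbb P,\mathbb Q)^2.\tag{10}$$
Let $n=\lceil G\sqrt{6/\delta}\rceil$ and $s=G/n$, so that $6s^2\le\delta$. Let $\mathbb P_j$ be the law of $\nu_{j/n}$, extended by $\mathbb P_j=\mathbb P_0$ for $j<0$ and $\mathbb P_j=\mathbb P_n$ for $j>n$. Then $h(\mathbb P_i,\mathbb P_j)\le|i-j|s$. Define
$$\mathbb Q_k=\frac13\sum_{i\in\mathbb Z}2^{-|i|}\,\mathbb P_{k+i}.$$
Consecutive $\mathbb Q_k$ are within a factor $2$ of each other, and $h(\mathbb Q_k,\mathbb Q_{k+1})^2\le s^2$ by convexity. By (10), the $n$ rounds from $\mathbb Q_0$ to $\mathbb Q_n$ are feasible in both directions.

It remains to connect each pair $(\mathbb P,\mathbb Q)\in\{(\mathbb P_0,\mathbb Q_0),(\mathbb P_n,\mathbb Q_n)\}$. For these pairs, $\mathbb Q\ge\frac23\mathbb P$ and
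$$h(\mathbb P,\mathbb Q)^2\le\tfrac13\sum_{i\ge1}2^{-i}i^2s^2=2s^2.$$
Put $\mathbb M_t=(1-t)\mathbb P+t\mathbb Q$. For $0\le t'<t\le1$, convexity gives $h(\mathbb M_t,\mathbb M_{t'})^2\le2ts^2$. The likelihood ratios satisfy
$$\frac{\mathbb M_{t'}}{\mathbb M_t}\le\frac32,\qquad\frac{\mathbb M_t}{\mathbb M_{t'}}\le\frac1{t'}\ \ (t'>0),\qquad\frac{\mathbb M_t}{\mathbb M_0}\le p^{-H}.$$

Start at $t=1$. Move to $t'=e^{-1/t}$ while $1/t<H\log(1/p)$, and then move to $t'=0$. By (10), each move costs at most $(2+1/t)\cdot2ts^2\le6s^2\le\delta$ in both directions. Each pair needs $\log^*(H\log(1/p))+1$ moves. Adding the $n\le2.5\,G/\sqrt\delta+1$ middle rounds proves (iv). ∎
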